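\documentclass[envcountsame]{llncs}
\usepackage{times,amsmath,amssymb,url}

\newcommand{\spand}{\circledast}
\newcommand{\FOS}{\mathrm{FO}(\circledast)}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\SA}{\mathfrak{A}}
\newcommand{\SB}{\mathfrak{B}}

\title{On the Finite Trees Where Spatial Conjunction\\
       Is Monadic Second-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
First-order logic with spatial conjunction can simulate second-order
quantifiers when a structure carries extra relations that serve as
scratch space. Without such relations, it is known to match monadic
second-order logic (MSO) on strings and to be weaker on forests.

We determine what happens on finite rooted trees with directed edges,
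unordered children and one label per edge. On every class of such
trees of bounded pathwidth, spatial conjunction expresses all MSO
properties, with no auxiliary predicates. On unlabelled trees whose
nodes have at most two children, it cannot express a property given by
a simple bottom-up rule modulo five. Consequently, on a class of
unlabelled trees closed under topological minors, the two logics
coincide if and only if the class has bounded pathwidth.

The positive result rests on a form of Kleene's theorem: given Boolean
operations and concatenation, it suffices to apply the star to
languages whose last letter is unconstrained. The negative result
comes from an analysis of the permutation groups that a split can
create. Both carry over to graph logic on trees, and to separation
logic without the magic wand on tree-shaped heaps with one field.
\end{abstract}

\paragraph{Keywords:} spatial conjunction, separation logic, graph
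logic, monadic second-order logic, trees, pathwidth

\section{Introduction}

Spatial conjunction asserts that a structure falls into two disjoint
parts, each satisfying its own formula. It is the central connective
of separation logic~\cite{Rey02} and of the graph logic of Cardelli,
Gardner and Ghelli~\cite{CGG02}. We write $\FOS$ for first-order logic
extended with this connective.

Kuncak and Rinard~\cite{KR04} showed that, on relational structures,
$\FOS$ can simulate second-order logic. Their simulation adds one full
relation for each quantified predicate and guesses the predicate by
discarding tuples from that relation. It preserves satisfiability, but
it changes the vocabulary. A formula that describes an existing data
structure has no spare relations. It can record a guess only by
removing parts of the structure it is trying to describe.

How much of second-order logic survives this restriction? On trees the
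upper limit is monadic second-order logic (MSO). Dawar, Gardner and
Ghelli~\cite{DGG07} proved that graph logic reaches MSO on strings.
Antonopoulos and Dawar~\cite{AD09} proved that it falls short on
forests. Trees lie between these two cases, and we know of no earlier
result that decides them.

The answer turns out to depend on the shape of the trees: \emph{on a
class of finite unlabelled rooted trees closed under topological
minors, $\FOS$ equals MSO exactly when the class has bounded
pathwidth} (Proposition~\ref{prop:dichotomy}).

Both halves start from one observation: a piece cut out of a tree does
not know where other pieces were attached to it. When pathwidth is
bounded, a formula can force the pieces to form a chain. Each cut then
destroys one letter of a word describing the tree, and we show that
every regular language can be recognized despite this loss. Among all
binary trees, pieces cut off in one place can be reattached unnoticed
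at leaves elsewhere. We show that this prevents a formula from
evaluating products in the alternating group $A_5$.

\paragraph{Contributions.} All trees below are finite, rooted, directed
and unordered, with one label per edge.
\begin{enumerate}
\item For each bound on pathwidth, we translate every MSO sentence
into an $\FOS$ sentence over the same vocabulary that is equivalent on
all trees within the bound (Proposition~\ref{prop:upper}). Degrees may
be unbounded.
\item We give an MSO property of unlabelled trees with at most two
children per node that no $\FOS$ sentence defines
(Proposition~\ref{prop:lower}).
\item From these results we obtain:
\begin{enumerate}
\item the dichotomy stated above;
\item the exact number of auxiliary unary predicates needed to reach
MSO on all trees, which is one;
\item both results for graph logic without label quantifiers, and for
separation logic without the magic wand on heaps of parent pointers.
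\end{enumerate}
\end{enumerate}

\section{Preliminaries}

This section fixes our conventions for trees and for the two logics.

\subsection{Trees}
\label{sec:trees}

A \emph{tree} is a finite directed graph with a root from which each
node is reached by exactly one walk. We view it as a structure over a
finite vocabulary of unary and binary symbols. Each edge lies in
exactly one binary relation, its \emph{label}, and these relations
contain no other pairs. An \emph{unlabelled} tree has one binary
symbol and no unary symbols. A tree is \emph{binary} if every node has
at most two children. A \emph{subtree} is any connected subgraph.

For a non-root node $y$ of $T$, the tree $T\dn y$ consists of the edge
into $y$ and all edges below $y$. The tree $T\up y$ results from
deleting $y$ and its descendants. These two trees partition the edges
of $T$.

Every node has \emph{Strahler number} at least $0$. A node has number
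at least $j+1$ if it, or one of its descendants, has two children of
number at least $j$. The Strahler number of a tree is that of its
root. It is the greatest height of a complete binary tree that the
tree contains as a subdivision. A class of trees has bounded Strahler
number if and only if it has bounded pathwidth~\cite{ELS14}, and our
proofs use only the former.

We use the standard description of MSO on unordered trees by
automata~\cite{CE12}.

\begin{lemma}\label{lem:aut}
For every MSO sentence $\psi$ there are a finite set of states, a
threshold $d$, and a rule assigning states to nodes, such that the
state of the root determines whether $\psi$ holds. The rule computes
the state of a node from its unary predicates and from the number,
counted up to $d$, of its children with each edge label and state.
\end{lemma}

Conversely, the state that such a rule assigns is MSO-definable.

\subsection{Spatial Conjunction}

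A \emph{split} of a structure $\SA$ is a pair $(\SA_1,\SA_2)$ of
structures with the same universe and variable assignment as $\SA$,
such that each relation of $\SA$ is the disjoint union of the
corresponding relations of the two \emph{sides} $\SA_1$ and $\SA_2$.
Following~\cite{KR04}, $\SA\models\varphi_1\spand\varphi_2$ if some
split has $\SA_1\models\varphi_1$ and $\SA_2\models\varphi_2$. A set
of tree edges is determined by its set of targets, so on trees every
$\FOS$ formula is equivalent to an MSO formula.

We call the values of free variables \emph{named} elements. The
\emph{rank} of a formula is its nesting depth of $\exists$ and
$\spand$. The \emph{$k$-type} of a structure is the set of formulas of
rank at most $k$ that it satisfies, and $\equiv_k$ denotes equality of
$k$-types. For a fixed finite set of names there are finitely many
$k$-types. The $(k+1)$-type of a nonempty structure is determined by
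two sets: the $k$-types obtained by naming one more element, and the
pairs of $k$-types of its splits.

We write $+$ for disjoint union and $n\cdot t$ for $n$ disjoint copies
of $t$.

\begin{lemma}\label{lem:comp}
(a) The relation $\equiv_k$ is preserved by disjoint union, by
changing or forgetting names, by adding a missing edge between two
named elements, and by deleting all edges.

(b) For every finite structure $t$ without names,
$n\cdot t\equiv_k(n+1)\cdot t$ for all large $n$.
\end{lemma}

\begin{proof}
(a) Use induction on $k$. A split of a disjoint union is a pair of
splits of the summands. A split of a structure with an added edge is a
split of the original together with a choice of side for that edge.
Splitting commutes with deleting all edges and with changes of names,
and naming an element commutes with all the operations.

(b) Use induction on $k$, for all $t$ at once. Naming an element
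affects one copy, and the hypothesis applies to the others. There are
finitely many ways to split $t$, so a split of many copies treats many
of them in one way $(t_1,t_2)$. Adding or removing a copy split in
that way preserves both $k$-types, by (a) and the hypothesis for $t_1$
and $t_2$. \qed
\end{proof}

\section{Representing MSO using $\spand$ under Bounded Pathwidth}

This section translates MSO into $\FOS$ on trees of bounded Strahler
number. We first solve a problem about words and then reduce trees to
it.

\subsection{Regular Languages from a Star that Loses Letters}

Fix a finite nonempty alphabet $A$. The iteration that spatial
conjunction will give us is $K\mapsto K(AK)^*$, in which the letter
between two consecutive factors goes unchecked. To compensate, we use
a colouring of words in which every colour is close to every word.

\begin{lemma}\label{lem:hat}
For every finite nonempty set $V$ there are $N\ge1$ and
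$h\colon A^N\to V$ with the following property. For all $u\in A^N$ and
$z\in V$ there is a position $i$ such that $h(u')=z$ for every $u'$
that differs from $u$ exactly at position $i$.
\end{lemma}

\begin{proof}
Choose the values of $h$ independently and uniformly. The $N$
positions concern disjoint sets of $|A|-1$ words, so the requirement
for $(u,z)$ fails with probability $p=(1-|V|^{1-|A|})^N$. This event
depends only on words at Hamming distance one from $u$. It is
therefore mutually independent of all but at most $d=|V|(1+N|A|)^2$ of
the other failure events. For large $N$ we have $4pd\le1$, and then,
by the Lov\'asz local lemma~\cite{EL75}, some $h$ avoids all failures.
\qed
\end{proof}

\begin{lemma}\label{lem:kleene}
Let $\DD$ be a family of languages over $A$ that contains
$\{\varepsilon\}$ and $\{a\}$ for each $a\in A$, and is closed under
union, difference, concatenation and $K\mapsto K(AK)^*$. Then $\DD$
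contains every regular language.
\end{lemma}

\begin{proof}
Taking $K=\{\varepsilon\}$ gives $A^*\in\DD$. For $K,P,Q\in\DD$ we
have $(KA)^*=\{\varepsilon\}\cup K(AK)^*A\in\DD$, and hence
\begin{equation}\label{eq:star}
(PAQ)^*=\{\varepsilon\}\cup PA(QPA)^*Q\in\DD .
\end{equation}

Take a deterministic finite automaton. Let $V$ be the vector space
over $\mathbb{F}_2$ with its states as a basis, and let
$x\mapsto xM(w)$ be the linear extension of the action of the word
$w$. Choose $N$ and $h$ by Lemma~\ref{lem:hat}. We define a new
automaton with state set $V$ that reads \emph{rounds} of $N+1$
letters:
\[
\delta(x,ua)=(x-h(u))\,M(ua)\qquad(u\in A^N,\ a\in A).
\]
For every word $w$ made of whole rounds, induction gives
\begin{equation}\label{eq:affine}
\delta(x,w)-\delta(0,w)=xM(w).
\end{equation}
Call $(x,u)$ the \emph{configuration} of the round. It is a
\emph{reset} if $x=h(u)$. A reset leads to $0$ whatever the last
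letter is.

For a set $C$ of configurations, let $L_C(x,y)$ consist of the words
of whole rounds whose run from $x$ ends in $y$ and uses only
configurations in $C$. We show $L_C(x,y)\in\DD$ by adding
configurations to $C$ one at a time, with the resets last. The case
$C=\emptyset$ is trivial. Let $C'=C\cup\{(z,u)\}$ and put
\[
R_y=\bigcup_{a\in A}a\,L_C(\delta(z,ua),y),\qquad X=uR_z .
\]
Cutting a run at the occurrences of $(z,u)$ gives
\[
L_{C'}(x,y)=L_C(x,y)\cup L_C(x,z)\,X^*\,uR_y ,
\]
so it suffices to show $X^*\in\DD$.

If $(z,u)$ is a reset, then $X=uA\,L_C(0,z)$ and \eqref{eq:star}
applies.

Otherwise $C'$ contains no reset. By Lemma~\ref{lem:hat} we can write
$u=pbs$ with $b\in A$ so that $(z,pcs)$ is a reset for every letter
$c\ne b$. Put $Y=pAsR_z$. Then $Y^*\in\DD$ by \eqref{eq:star}. We
claim that
\[
X^*=Y^*\setminus Z,\qquad\text{where }
Z=Y^*\,p\,(A\setminus\{b\})\,s\,A^* .
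\]
If $w\in Y^*\setminus Z$, then in any factorization of $w$ into words
of $Y$, every factor has $b$ after its prefix $p$. Hence $w\in X^*$.
Conversely, let $w\in X^*$. Then $w\in Y^*$, and the run of $w$ from
$z$ uses only $C'$. Suppose $w\in Z$. Looking at the first factor
whose letter after $p$ is not $b$, we find $w\in X^*pcsA^*$ for some
$c\ne b$. Words of $X^*$ lead from $z$ to $z$ in whole rounds, so the
run of $w$ contains the reset $(z,pcs)$. This contradiction proves the
claim.

Now let $C$ contain all configurations. By \eqref{eq:affine}, the
words $w$ of whole rounds with $xM(w)=y$ form the language
$\bigcup_{t\in V}\bigl(L_C(x,y+t)\cap L_C(0,t)\bigr)$, which is in
$\DD$. The language of the original automaton is a finite union of
such languages, each followed by a word of length at most $N$. \qed
\end{proof}

\subsection{Controlling the Splits of a Tree}
\label{sec:control}

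The sides of a split contain isolated elements. We therefore work with
\emph{padded} trees, which have at least one edge and any number,
possibly infinite, of additional isolated elements. A class of trees
is \emph{definable} if some $\FOS$ sentence holds in a padded tree
exactly when the tree belongs to the class.

It is enough to treat edge labels, because unary predicates and names
can be read as part of the label of the incoming edge. To implement
this reading, replace each atom for an enriched label by the original
edge atom and a test on its target. Also require, on both sides of
every split, that each element of a unary relation has an incoming
edge. The unary tuples of a node then follow the edge into it. The
predicates and names of the root are tested at the start, and its
unary tuples are split off. One-node trees need only first-order
logic.

We prove the following statement by induction on $r$.
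\begin{quote}
$(\mathrm{I}_r)$\ For every finite set of labels and every MSO
sentence $\psi$, the class of trees with at least one edge and
Strahler number at most $r$ that satisfy $\psi$ is definable.
\end{quote}
The statement $(\mathrm{I}_{-1})$ is trivial. Fix $r\ge0$ and assume
$(\mathrm{I}_{r-1})$. For the rest of this section all trees have
Strahler number at most $r$.

For $r\ge1$, a \emph{fork} of a tree is a non-root node with two
children of Strahler number at least $r-1$ in that tree. For $r=0$,
every non-root node is a fork. We use two facts throughout.
\begin{itemize}
\item A fork of a subtree of $T$ is a fork of $T$.
\item The forks of $T$ lie on one path from the root, since two
incomparable forks would give Strahler number at least $r+1$.
\end{itemize}
A tree is \emph{headed} if its root has exactly one child and that
child is a fork.

\begin{figure}[t]
\[
\begin{array}{rcl}
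\f{reach}(x,y)&\equiv&x=y\ \lor\ \bigl(\f{true}\spand
  (\exists z.\,E(x,z)\ \land\\
&&\qquad\forall w,z.\,(E(w,z)\Rightarrow
  z=y\lor\exists z'.\,E(z,z')))\bigr)\\[2pt]
\f{root}(x)&\equiv&(\exists y.\,E(x,y))\land\lnot\exists y.\,E(y,x)\\[2pt]
\f{only}(x,y)&\equiv&\forall z.\,(E(x,z)\Leftrightarrow z=y)\\[2pt]
\f{from}(x)&\equiv&\forall y,z.\,(E(y,z)\Rightarrow\f{reach}(x,y))\\[2pt]
\f{headed}&\equiv&\forall x.\,(\f{root}(x)\Rightarrow
  \exists y.\,(\f{only}(x,y)\land\f{fork}(y)))\\[2pt]
\f{lowest}(y)&\equiv&\f{fork}(y)\land
  \forall z.\,(\f{reach}(y,z)\land\f{fork}(z)\Rightarrow z=y)\\[6pt]
\f{cut}(y,\varphi,\varphi')&\equiv&\exists o,x.\ \f{root}(o)\ \land\\
&&\qquad\bigl((\f{only}(x,y)\land\f{from}(x)\land\varphi)\spand
  (\f{from}(o)\land\varphi')\bigr)\\[2pt]
\f{each}(\varphi)&\equiv&\f{headed}\ \land\ \forall x,y.\,
  \bigl(\f{root}(x)\land\f{reach}(x,y)\land\f{lowest}(y)\Rightarrow\\
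&&\qquad((\f{from}(x)\land\f{reach}(x,y)\land\varphi)\spand
  \f{headed})\bigr)
\end{array}
\]
\caption{Formulas that Control Splits ($E$ is the union of the edge
relations)\label{fig:formulas}}
\end{figure}

Figure~\ref{fig:formulas} lists the formulas we need. In a forest with
finitely many edges, $\f{reach}(x,y)$ says that there is a directed
path from $x$ to $y$. Each bound on the Strahler number is first-order
definable from $E$ and $\f{reach}$. This gives the formula $\f{fork}$,
and lets our sentences check the bound $r$.

\begin{lemma}\label{lem:control}
(a) In a padded tree $T$ with a non-root node $y$, the formula
$\f{cut}(y,\varphi,\varphi')$ holds if and only if $T\dn y$ satisfies
$\varphi$ and $T\up y$ satisfies $\varphi'$.

(b) In a side of a split of $T$, the formula $\f{each}(\varphi)$ holds
if and only if every component with an edge is headed and satisfies
$\varphi$.

In both parts, subtrees are padded to the whole universe.
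\end{lemma}

\begin{proof}
The intended splits meet the side conditions. We show that no others
do.

(a) The first side contains the edge into $y$ and no edge outside
$T\dn y$. Every edge of the second side is reachable from the root of
$T$ within that side, so none lies below $y$.

(b) Assume $\f{headed}$. Let $P$ be a component with root $x$ and
lowest fork $y$. In the inner split, the first side is contained in
$P$ and contains the path from $x$ to $y$. It therefore contains the
edge into every fork of $P$. A component of the second side that used
an edge of $P$ would be a headed subtree of $P$, and would contain one
of those edges. So the first side is exactly $P$. \qed
\end{proof}

\subsection{Reading a Tree as a Word}

We take a tree $T$ apart from the bottom. Put $T_0=T$. While $T_{j-1}$
has a fork, let $f_j$ be its lowest fork, let $p_j$ be the parent of
$f_j$, and put
\[
B_j=T_{j-1}\dn f_j,\qquad T_j=T_{j-1}\up f_j .
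\]
This ends with a tree $T_n$ that has no fork. We call $B_1,\dots,B_n$
the \emph{blocks} of $T$. Each is a headed tree with exactly one fork.
All the $f_j$ are forks of $T$, so $f_{j+1}$ is a proper ancestor of
$f_j$, and $p_j$ is a non-root node of $B_{j+1}$. We call $T$ a
\emph{stack} if $n\ge1$ and $T_n$ has no edges. Every stack is headed.

\begin{lemma}\label{lem:blocks}
The tree $T\dn y$ is a stack if and only if $y=f_j$ for some $j$. Its
blocks are then $B_1,\dots,B_j$, and $T\up y=T_j$.
\end{lemma}

\begin{proof}
A node at or below $y$ is a fork of $T\dn y$ exactly when it is a fork
of $T$. Since forks lie on a path, the two decompositions remove the
same block as long as what remains of $T\dn y$ has a fork. This common
phase exhausts $T\dn y$ exactly when it selects $y$. If it ends
without doing so, then $y$ is not a fork at that point, and deleting
edges cannot make it one. \qed
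\end{proof}

In particular, $B_i\cup\dots\cup B_j=T_{i-1}\dn f_j$ is a stack with
blocks $B_i,\dots,B_j$.

\begin{lemma}\label{lem:local}
On blocks, and on trees without forks, every MSO property with one
named node is expressible in $\FOS$.
\end{lemma}

\begin{proof}
Call the tree $S$. Treat the name as a label and apply
Lemma~\ref{lem:aut} to the property. Let $v$ be the fork if $S$ is a
block, and the root otherwise. For each child $y$ of $v$, the tree
$S\dn y$ has no fork and its root has one child, so its Strahler
number is below $r$. (If $r=0$, there is no such $y$.) By
$(\mathrm{I}_{r-1})$ and Lemma~\ref{lem:control}(a), the state of $y$
is definable. First-order counting up to the threshold gives the state
of $v$, and then that of the root. \qed
\end{proof}

Now fix $\psi$ and its automaton. If the root of a tree has one child,
the \emph{summary} of the tree consists of the state of that child and
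the label of the edge into it. Let $\Theta$ be the set of pairs of a
state and a label, and let $A$ be the set of maps $\Theta\to\Theta$.

The \emph{word} of a stack with $n$ blocks is
$a_1\cdots a_{n-1}\in A^*$. Here $a_j(\theta)$ is the summary that the
automaton computes for $B_{j+1}$ when $p_j$ is given one extra child,
with state and edge label $\theta$. The summary of the stack is
obtained by applying $a_1,\dots,a_{n-1}$ in turn to the summary of
$B_1$. Cutting the stack between $B_j$ and $B_{j+1}$ leaves two stacks
with words $a_1\cdots a_{j-1}$ and $a_{j+1}\cdots a_{n-1}$. The letter
$a_j$ is lost because the upper stack cannot locate $p_j$.

Let $\St(K)$ be the class of stacks whose word is in $K$, and let
$\DD$ be the family of all $K\subseteq A^*$ for which $\St(K)$ is
definable.

\begin{lemma}\label{lem:closure}
The family $\DD$ satisfies the hypotheses of Lemma~\ref{lem:kleene}.
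\end{lemma}

\begin{proof}
Union and difference are immediate. The class $\St(\{\varepsilon\})$
consists of the headed trees with one fork, so it is definable. A tree
$T$ is in $\St(\{a\})$ if and only if, for some $y$, both $T\dn y$ and
$T\up y$ are in $\St(\{\varepsilon\})$ and $T\up y$ induces the map
$a$ at the parent of $y$. Lemmas~\ref{lem:control}(a)
and~\ref{lem:local} express this.

Let $\varphi$ define $\St(K)$. We claim that
$\f{each}(\varphi)\spand\f{each}(\varphi)$ defines $\St(K(AK)^*)$.

A stack with its word in $K(AK)^*$ can be cut into consecutive stacks
in $\St(K)$. The root of each is a non-root node of the next, so only
consecutive ones share a node. Placing them on alternate sides makes
them the components of a suitable split.

Conversely, suppose the formula holds in $T$. By
Lemma~\ref{lem:control}(b), the edges of $T$ are partitioned into
stacks $P_1,\dots,P_m\in\St(K)$. Let $g_i$ be the child of the root of
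$P_i$. The $g_i$ are distinct forks of $T$, and we number them from
the lowest to the highest. If some $P_i$ with $i>1$ had an edge below
$g_1$, then, being connected, it would contain the edge into $g_1$.
Hence $P_1=T\dn g_1$. By Lemma~\ref{lem:blocks}, the blocks of $T$ are
those of $P_1$ followed by those of $T\up g_1$. The latter tree is
partitioned by $P_2,\dots,P_m$. By induction on $m$, the tree $T$ is a
stack with its word in $K(AK)^{m-1}$. This proves the claim.

In particular $A^*\in\DD$, so being a stack is definable. By
Lemma~\ref{lem:blocks}, the set $\{f_1,\dots,f_n\}$ is then definable,
and $\f{reach}$ orders it. A stack $T$ is in $\St(KL)$ if and only if,
for some $j$, we have $B_1\cup\dots\cup B_j\in\St(K)$ and
$B_j\cup\dots\cup B_n\in\St(L)$. The first tree is $T\dn f_j$. The
second is $T\up f_{j-1}$, or $T$ itself if $j=1$. Two separate uses of
$\f{cut}$ express these conditions, which gives concatenation. \qed
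\end{proof}

We can now complete the induction. For $\theta,\theta'\in\Theta$, the
words that send $\theta$ to $\theta'$ form a regular language, which
is in $\DD$ by Lemmas~\ref{lem:kleene} and~\ref{lem:closure}. The
summary of the first block is definable by Lemma~\ref{lem:local}.
Hence the summary of a stack is definable.

Consider an arbitrary tree $T$. If it has no fork,
Lemma~\ref{lem:local} applies. Otherwise there is a node $y$, namely
$f_n$, such that $T\dn y$ is a stack and $T\up y$ has no fork. For any
such $y$, once the summary of $T\dn y$ is known, the truth of $\psi$
in $T$ is an MSO property of $T\up y$ and the parent of $y$.
Lemmas~\ref{lem:control}(a) and~\ref{lem:local} express it. This
proves $(\mathrm{I}_r)$, and with it our first main result.

\begin{proposition}\label{prop:upper}
For every $p$ and every MSO sentence $\psi$ there is an $\FOS$
sentence over the same vocabulary that is equivalent to $\psi$ on all
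trees, in the sense of Section~\ref{sec:trees}, of pathwidth at most
$p$.
\end{proposition}

\section{A Property of Binary Trees that $\spand$ Cannot Represent}

This section shows that the bound on pathwidth cannot be dropped, even
for unlabelled binary trees.

\subsection{The Property}

Let $\sigma$ be the permutation $(0\;1\;2)$ of $\mathbb{Z}_5$, and let
$\tau_x$ be translation by $x$. Together they generate $A_5$, because
$A_5$ has no proper subgroup of order divisible by $15$. We give each
node a value in $\mathbb{Z}_5$. If $x$ is the sum of the values of the
children of $v$, then
\[
\val(v)=
\begin{cases}
\sigma(x)&\text{if some child of $v$ is a leaf,}\\
x&\text{otherwise.}
\end{cases}
\]
Leaves have value $0$, and the value of a tree is that of its root. On
binary trees, having value $0$ is an MSO property.

A \emph{letter} is a binary tree whose root has at most one child.
There are three kinds: the single node $\bullet$, the single edge
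$\ell$, and the trees $\ell[s]$ obtained by identifying the leaf of
$\ell$ with the root of a binary tree $s$ that has an edge. Put
\[
\pi(\bullet)=1,\qquad\pi(\ell)=\sigma,\qquad
\pi(\ell[s])=\tau_{\val(s)} .
\]
This extends to a homomorphism $\pi$ from words over this infinite
alphabet onto $A_5$.

For a nonempty word $w=s_1\cdots s_n$, the tree $[w]$ consists of
disjoint copies of the $s_i$, with roots $v_i$, and \emph{spine} edges
from $v_i$ to $v_{i+1}$. We name its \emph{top} $v_1$ and its
\emph{tip} $v_n$. The tree $[w\ell]$ has value $\pi(w)(1)$.

If $\SA$ is a structure with a top and a tip, $\SA w$ is obtained from
$\SA+[w]$ by adding a spine edge from the tip of $\SA$ to $v_1$. It
keeps the top of $\SA$ and takes $v_n$ as its tip. Write
$u\approx_k v$ if $[u]\equiv_k[v]$. By Lemma~\ref{lem:comp}(a), this
is a congruence on nonempty words. We prove the following statement by
induction on $k$.
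\begin{quote}
$(\mathrm{J}_k)$\ There are nonempty words $u\approx_k v$ with
$\pi(u)\ne\pi(v)$.
\end{quote}
The words $\bullet$ and $\ell$ witness $(\mathrm{J}_0)$. From now on
we assume $(\mathrm{J}_k)$.

\subsection{Groups of Runs}

Two nondeterministic automata with finitely many states describe the
step from rank $k$ to rank $k+1$.

A state of the \emph{naming automaton} is the $k$-type of a structure
with a top, a tip and possibly one further name $y$. A run on $w$
passes from $\SA$ to $\SA w$. If $y$ is absent, the run may place it
on a new node.

A state of the \emph{splitting automaton} is a pair $q=(q_1,q_2)$ of
$k$-types of structures with a top and a tip. A run on $w$ gives
colour $1$ or $2$ to each new edge, including the edge from the old
tip. Side $c$ receives all new nodes and the new edges of colour $c$.

Both automata are well defined by Lemma~\ref{lem:comp}(a). Starting
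them from a one-node structure, with or without $y$, we see that their
transition relations for $w$ determine the $(k+1)$-type of
$[\bullet w]$.

Let $\eta$ map a word $w$ to the triple consisting of $\pi(w)$ and
these two relations. Its image is a finite monoid $M$. Choose an
idempotent $e$ in the minimal ideal of $M$, so that $H=eMe$ is a group
with identity $e$. Choose a nonempty word $\omega$ with
$\eta(\omega)=e$, and write $\langle w\rangle=\eta(\omega w\omega)$.
These are exactly the elements of $H$. Since $\pi(\omega)=1$, the map
$\pi$ induces a homomorphism from $H$ onto $A_5$, which we also call
$\pi$.

The next lemma turns a group of relations into a permutation group. It
is a classical construction~\cite{LL80}, which we prove in the form we
need.

\begin{lemma}\label{lem:action}
Let a finite group $H$ with identity $e$ be represented by relations
$\to_g$ on a finite set, with $\to_{gg'}$ the composite of $\to_g$ and
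$\to_{g'}$. Call $q$ \emph{stable} if $q\to_e q$. Let $\bar q$ be the
class of $q$ under mutual $\to_e$. Then $H$ acts on the classes of
stable elements so that:

(a) if $\bar q$ and $\bar q'$ are in one orbit, then
$\bar qg=\bar q'$ if and only if $q\to_g q'$;

(b) if $g$ fixes every class, then $\to_g$ equals $\to_e$.
\end{lemma}

\begin{proof}
The relation $\to_e$ equals all of its powers. By the pigeonhole
principle, every step $p\to_e p'$ factors as $p\to_e q\to_e p'$ with
$q$ stable.

Let $q$ be stable. Since $e=geg^{-1}$, there is a stable $q''$ with
$q\to_g q''\to_{g^{-1}}q$. Any two such elements are related by
$\to_e$, so their class is unique. It depends only on $\bar q$, and we
call it $\bar qg$. This defines an action that preserves the partial
order induced by $\to_e$ on classes. As $H$ is finite, every orbit is
an antichain.

If $q\to_g q'$, then $q''\to_e q'$. So if $\bar q'$ is in the orbit of
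$\bar q$, it equals $\bar qg$. The converse in (a) is immediate.

If $g$ fixes every class, then $q\to_{g^{-1}}q$ for all stable $q$.
Hence $\to_e$ is contained in $\to_{g^{-1}}$, and likewise in $\to_g$.
Composing the first inclusion with $\to_g$ shows that $\to_g$ is
contained in $\to_e$. \qed
\end{proof}

Apply this lemma to each of the two automata. For an orbit $O$, let
$K_O$ be the normal subgroup of $H$ that fixes every class in $O$. We
write $q\in O$ if $q$ is stable and $\bar q\in O$. An \emph{$O$-run on
$w$} is a run on $\omega w\omega$ between states in $O$. By
Lemma~\ref{lem:action}(a):
\begin{itemize}
\item every state in $O$ starts an $O$-run on every word;
\item any two states in $O$ are joined by an $O$-run, so $O$-runs can
be chained in any order and extended to loops at any state in $O$;
\item if every $O$-run on $u$ can be changed into an $O$-run on $v$
with the same first and last states, then
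$\langle v\rangle\langle u\rangle^{-1}\in K_O$.
\end{itemize}
In the last situation we say that $O$ \emph{confuses} $u$ with $v$.

\subsection{Grafting}

Our goal is to show that $\pi(K_O)\ne\{1\}$ for every orbit. For an
orbit $O$ of the splitting automaton, we do this by attaching trees
that neither side notices.

A \emph{$c$-component} of a run is a connected component, possibly a
single node, of the edges of colour $c$ on the old tip and the new
nodes. It is \emph{closed} if it contains neither the old nor the new
tip. Colour $c$ \emph{absorbs} a tree $t$ if, for every $q\in O$,
adding a disjoint copy of $t$ leaves the type $q_c$ unchanged.

\begin{lemma}\label{lem:absorb}
Colour $c$ absorbs every closed $c$-component of every $O$-run.
\end{lemma}

\begin{proof}
Let $t$ be the component and let $q\in O$. Extend the run to a loop at
$q$ and repeat the loop $n$ times. Then $q_c$ is the type of a
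structure $\SB+n\cdot t$. For large $n$, Lemma~\ref{lem:comp} shows
that one more copy does not change this type. \qed
\end{proof}

A \emph{$c$-graft} is an edge-coloured binary tree with at least one
edge that meets two conditions. All edges at its root have colour $c$.
Moreover, each of its components, in either colour, is absorbed by
that colour, except possibly the one-node component of the root in
colour $3-c$.

\begin{lemma}\label{lem:graft}
In an $O$-run on a letter, let $v$ be a node of that letter with no
incident edge of colour $c$. Identify $v$ with the root of a
$c$-graft. If the result is again a letter, we obtain an $O$-run on it
with the same first and last states.
\end{lemma}

\begin{proof}
Side $c$ loses the closed one-node component $v$, which it absorbs by
Lemma~\ref{lem:absorb}. Apart from this, each side only gains
components that it absorbs. These components carry no names, so we may
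regard them as added to the structures from which the run starts.
There they do not affect the types, and Lemma~\ref{lem:comp}(a)
applies. \qed
\end{proof}

\begin{lemma}\label{lem:orbit}
For every orbit $O$ of either automaton, $\pi(K_O)=A_5$.
\end{lemma}

\begin{proof}
The group $\pi(K_O)$ is normal in the simple group $A_5$, so it
suffices to show that it is nontrivial. This holds whenever $O$
confuses two words with different images under $\pi$.

\smallskip\noindent
\emph{Case 1: no $O$-run places the name $y$ or uses both colours.}
This covers every orbit of the naming automaton, since a loop cannot
place $y$. Take $u\approx_k v$ from $(\mathrm{J}_k)$. While reading
$u$, an $O$-run extends each structure either by $[u]$ or by $[u]$
with its edges deleted. By Lemma~\ref{lem:comp}(a), $O$ confuses $u$
with $v$.

\smallskip
In the other cases $O$ belongs to the splitting automaton and some
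$O$-run uses both colours. In an $O$-run on $\ell$, call the edge of
that letter the \emph{test edge}. Lemma~\ref{lem:graft} gives the
following observation.
\begin{quote}
$(\dagger)$\ If the test edge always has colour $1$ and a $2$-graft
$s$ exists, then $O$ confuses $\ell$ with $\ell[s]$.
\end{quote}
This suffices, because $\sigma$ is not a translation.

\smallskip\noindent
\emph{Case 2: all spine edges of all $O$-runs have one colour, say
$1$.} Suppose first that the test edge has colour $2$ in some $O$-run.
That edge is a closed $2$-component and its leaf is a closed
$1$-component. So a single edge of colour $2$ is a $2$-graft. In any
$O$-run on $\bullet$, the node of that letter meets only spine edges,
and we can attach the graft there. Thus $O$ confuses $\bullet$ with
$\ell$.

Suppose instead that the test edge always has colour $1$. Take a
$2$-component with an edge in some $O$-run, and let $v$ be its root.
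By extending the run we may assume that $v$ is not the new tip. The
edges of colour $2$ leaving $v$, together with everything below them,
include no spine edge. By Lemma~\ref{lem:absorb} they form a
$2$-graft, and $(\dagger)$ applies.

\smallskip\noindent
\emph{Case 3: both colours occur on spine edges of $O$-runs.} Some
$O$-run then has spine edges of both colours. By chaining it before
and after a given $O$-run, we can make every component that meets the
given run closed. In particular, each colour has closed components
with an edge.

Suppose first that the test edge always has the same colour, say $1$.
Its leaf shows that colour $2$ absorbs a single node. Take a closed
$2$-component $t$ with an edge, and extend the run until the
$1$-components meeting $t$ are closed. Each non-root node of $t$ is
the root of its $1$-component. The union of $t$ with these
$1$-components is a $2$-graft, since its $2$-components are $t$ and
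single nodes. Again $(\dagger)$ applies.

It remains to consider the situation in which the test edge takes both
colours. Then both colours absorb a single node. Every closed
$c$-component with an edge is therefore a $c$-graft, so there are
grafts of both colours.

We claim that the grafts do not all have the same value. Take an
$O$-run in which the spine changes colour at a node $v$, and a later
letter contains a node $z$ with two leaf children. Extend the run so
that the components meeting it are closed. For each edge on the paths
from $v$ to these two leaves, take the component containing that edge.
The union of these components is a graft with root $v$.

Suppose all grafts have value $x$. We obtain two further grafts by
attaching grafts at one, or at both, of the two leaves, each time of
the colour opposite to the edge into the leaf. In the three trees, $z$
has the values $\sigma(0)$, $\sigma(x)$ and $2x$. The value of a
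parent is an injective function of the value of a non-leaf child when
the rest of the tree is fixed. Since the three roots have equal
values, $\sigma(0)=\sigma(x)=2x$. This gives $x=0$ and $\sigma(0)=0$,
which is false. The claim follows.

Both colours have grafts, so there are a $1$-graft $s_1$ and a
$2$-graft $s_2$ with distinct values $x_1$ and $x_2$. Put
\[
g_c=\langle\ell[s_c]\rangle\,\langle\ell\rangle^{-1}\qquad(c=1,2).
\]
From any class in $O$, take an $O$-run on $\ell$. If its test edge has
colour $3-c$, then Lemma~\ref{lem:graft} shows that $g_c$ fixes the
class. Thus $g_1$ and $g_2$ move disjoint subsets of $O$, and their
commutator lies in $K_O$. Their images $\tau_{x_1}\sigma^{-1}$ and
$\tau_{x_2}\sigma^{-1}$ generate a group that contains
$\tau_{x_1-x_2}$, hence all translations, hence $\sigma$. This group
is $A_5$, so the images do not commute and $\pi(K_O)$ is nontrivial.
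\qed
\end{proof}

We now combine the orbits. If normal subgroups $K$ and $K'$ of $H$
both map onto $A_5$, then so does $K\cap K'$, because it contains
$[K,K']$ and $[A_5,A_5]=A_5$. There are finitely many orbits. Hence
some $\langle w\rangle$ with $\pi(w)\ne1$ lies in $K_O$ for every
orbit of both automata. By Lemma~\ref{lem:action}(b), the words
$\omega w\omega$ and $\omega$ have the same transition relations. So
$\bullet\,\omega w\omega\approx_{k+1}\bullet\,\omega$, which proves
$(\mathrm{J}_{k+1})$.

Finally, given $k$, take $u$ and $v$ from $(\mathrm{J}_k)$ and a point
$x$ with $\pi(u)(x)\ne\pi(v)(x)$. Choose words $\alpha$ and $\beta$
with $\pi(\beta)(1)=x$ and $\pi(\alpha u)(x)=0$. The binary trees
$[\alpha u\beta\ell]$ and $[\alpha v\beta\ell]$ have the same
$k$-type, and only the first has value $0$. This is our second main
result.

\begin{proposition}\label{prop:lower}
No $\FOS$ sentence over one binary relation defines, among finite
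unlabelled binary trees, the trees of value $0$. On these trees $\FOS$
is strictly weaker than MSO.
\end{proposition}

\section{Consequences of the Two Results}

This section derives the dichotomy and relates it to auxiliary
predicates and to other spatial logics.

\subsection{Bounded Pathwidth is the Exact Boundary}

A class of unlabelled trees is \emph{closed under topological minors}
if it is closed under taking subtrees and under suppressing non-root
nodes with one child. If such a class has unbounded pathwidth, its
Strahler numbers are unbounded. It then contains every complete binary
tree, and hence every binary tree. Propositions~\ref{prop:upper}
and~\ref{prop:lower} therefore cover all such classes.

\begin{proposition}\label{prop:dichotomy}
Let $\mathcal{C}$ be a class of finite unlabelled rooted trees that is
closed under topological minors. Then $\FOS$ and MSO define the same
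subclasses of $\mathcal{C}$ if and only if $\mathcal{C}$ has bounded
pathwidth.
\end{proposition}

\subsection{One Auxiliary Predicate Closes the Gap}

The translation of~\cite{KR04} uses one auxiliary predicate per
quantifier. On trees, a coding that Thomas used for words~\cite{Tho82}
brings the number down to one.

Encode the states of Lemma~\ref{lem:aut} by codewords
$11\,0b_1\,0b_2\cdots0b_m\,0$ of a common length $D$. For each node
whose depth is a multiple of $D$, write the $i$-th bit of its codeword
on all its descendants at distance $i$, for $1\le i\le D$. Let $P$ be
the set of nodes that receive a $1$. Call a node an \emph{anchor} if
some path of $D$ nodes starting at one of its children spells a
codeword. Since $11$ occurs only at the start of a codeword, the
anchors are the nodes of height at least $D$ whose depth is a multiple
of $D$.

States of nodes of height below $D$ are first-order definable. So a
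first-order sentence $\varphi$ can require the following.
\begin{itemize}
\item The root, and every node at distance $D$ below an anchor, is an
anchor or has height below $D$.
\item All paths of $D$ nodes below an anchor spell the same codeword.
It encodes the state computed from the intervening levels and the
states at distance $D$.
\item The state of the root is accepting.
\end{itemize}
By induction on height, any $P$ satisfying the first two conditions
gives each anchor its true state. Thus $\exists P.\,\varphi$ is
equivalent to the given MSO sentence. When $P$ is initially the set of
all nodes, this is equivalent to $\chi\spand\varphi$, where $\chi$
says that all relations other than $P$ are empty. Together with
Proposition~\ref{prop:lower}, we get the exact count.

\begin{proposition}
On trees expanded by one full unary predicate, $\FOS$ defines every
MSO property of the original trees. Without an auxiliary predicate it
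does not.
\end{proposition}

The five sets $\{v:\val(v)=x\}$ in a binary tree form the least
solution of a positive first-order recursion. The elimination of
inductive definitions in~\cite{KR04} therefore also needs auxiliary
predicates, already on binary trees.

\subsection{Graph Logic and Separation Logic}

In graph logic~\cite{CGG02} and in separation logic~\cite{BDL12},
variables range over an infinite set, of which finitely many elements
occur in edges. A tree is then a padded tree with infinitely many
isolated elements. Their atoms say that there are no edges, or exactly
one given edge. These atoms are first-order definable, and conversely
$E(x,y)$ is the one-edge atom spatially conjoined with $\f{true}$. A
heap in which each non-root node of a tree points to its parent is the
same structure with its edges reversed.

The sentences of Section~\ref{sec:control} onwards are correct under
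any padding. By Lemma~\ref{lem:comp}(a), padding also preserves the
equivalences used for Proposition~\ref{prop:lower}. Both results
therefore transfer.

\begin{proposition}
Consider graph logic without recursion or label quantifiers on
edge-labelled trees, or first-order separation logic with one field
and no magic wand on trees of parent pointers. On trees with at least
one edge, each logic defines every MSO property under any fixed bound
on pathwidth. Neither defines the binary trees of value $0$.
\end{proposition}

\section{Related Work}

Our semantics is that of Kuncak and Rinard~\cite{KR04}. Their
equivalence with second-order logic concerns satisfiability, or
structures expanded by full relations. Our results concern
definability over a fixed vocabulary, and are consistent with theirs.

The closest work is on graph logic. The theorem of Dawar, Gardner and
Ghelli for strings~\cite{DGG07} corresponds to the case $r=0$ of
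Proposition~\ref{prop:upper}. From them we take the idea of expressing
a star by placing factors on alternate sides, and the analysis of
formulas by rank. Marcinkowski~\cite{Mar06} separated graph logic from
MSO in the presence of label quantifiers. Antonopoulos and
Dawar~\cite{AD09} removed the label quantifiers and obtained a
separation on forests, and hence on heaps. Composition and the
absorption of repeated components, as in Lemma~\ref{lem:comp}, are
familiar from this line of work. Proposition~\ref{prop:lower} gives a
separation on single binary trees. It holds even over a finite
universe, where a side can check that it touches every node.

Stronger connectives change the picture. With the magic wand,
separation logic reaches weak second-order logic~\cite{BDL12}. Iosif
and Zuleger~\cite{IZ23} compare MSO with a logic of separated
relations that has inductive definitions. Our dichotomy is modelled on
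that of Elberfeld, Grohe and Tantau~\cite{EGT16}, in which bounded
tree-depth marks the subgraph-closed classes where first-order logic
equals MSO.

Lemma~\ref{lem:kleene} combines the state elimination of McNaughton
and Yamada~\cite{MY60} with two other ideas. One is to represent a
monoid computation by affine updates. This is used in the recent
uniform bound on generalized star height~\cite{OAI26}, and cancelling
an unknown offset is also characteristic of catalytic
computation~\cite{BCKLS14}. The star-height bound limits the nesting
of stars, whereas our lemma limits the form of the starred languages.
The other idea is the colouring in Lemma~\ref{lem:hat}, whose colour
classes are strong coverings of the kind studied for hat-guessing
games~\cite{LS02}. The use of a nonsolvable group as an obstacle to
definability is standard for logics on words~\cite{Str94}.

\section{Conclusions}

On finite rooted trees of bounded pathwidth, spatial conjunction has
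the full power of MSO over the original vocabulary. On binary trees it
does not, and one auxiliary unary predicate is needed to restore that
power. For classes of unlabelled trees closed under topological
minors, bounded pathwidth is the exact dividing line. Our translation
uses the direction of edges and the connectedness of the tree. We
leave open whether it extends to undirected trees of bounded
pathwidth, or to connected graphs of bounded degree and pathwidth.

\end{document}
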